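# A double-counting proof of the rounding guarantee for minimum-similarity diversification

Claude

*Autonomous unpublished manuscript*

## Abstract

A fractional vector whose entries sum to an integer $k$ can be rounded by flipping one coin per entry, and starting over until exactly $k$ coins succeed. Ordozgoiti, Mahadevan, Matakos and Gionis showed that, for quadratic objectives with non-negative coefficients and zero diagonal, the expected cost of the result is at most $1.73$ times the fractional cost. Their proof characterizes the extrema of a ratio of Poisson-Binomial probabilities, and then uses log-concavity, Darroch's theorem and a case analysis. In this paper we give a short, self-contained proof, with the better constant $3/2$. It consists of one double-counting inequality, applied twice, and the completion of a square. The accompanying algorithmic guarantees follow with the same improvement. In an appendix, which the main proof does not need, we lower the constant to $4/3$ and show that this is optimal for the rounding step.

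**Keywords** Randomized rounding · Poisson-Binomial distribution · Diversification · Quadratic programming

## 1 Introduction

In this paper we revisit the analysis of *independent randomized rounding under a cardinality constraint*. The motivating task is to pick $k$ out of $n$ items that are relevant to a query and dissimilar to one another. It can be modeled as the minimization of $f(\mathbf{x})=\mathbf{x}^T\mathbf{W}\mathbf{x}+\mathbf{c}^T\mathbf{x}$ over 0-1 vectors with $k$ ones. The non-negative, zero-diagonal matrix $\mathbf{W}$ holds the similarities, and the non-negative vector $\mathbf{c}$ holds the relevance losses.

*Rounding under cardinality constraints* Given $\mathbf{z}\in[0,1]^n$ with sum $k$, set each $x_i$ to 1 with probability $z_i$, independently, and accept the outcome if it has $k$ ones. The main theorem of Ordozgoiti et al. (2022, Theorem 4) states that an accepted outcome has expected cost at most $1.73\,f(\mathbf{z})$. The difficulty is that acceptance distorts the marginals and makes the coordinates dependent.

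*The original proof* The distortion is governed by ratios $\mathbb{P}[Y=m+1]/\mathbb{P}[Y=m]$, where $Y$ is a sum of independent Bernoulli variables. Ordozgoiti et al. minimize this ratio over all parameter vectors with a given mean. They use the Karush-Kuhn-Tucker conditions and a lemma on partial derivatives to reduce to shifted binomial distributions, and then optimize within that family. Pairs of coordinates are treated in two cases, each ending in a two-variable minimization. One case also needs log-concavity and the theorem of Darroch (1964) on the mode.

*Our approach* We do not look for extremal distributions. We compare the events $Y=m$ and $Y=m+1$ directly, by summing over the ways of turning one failure into a success. To handle a pair of coordinates, we remove them one at a time. The two resulting losses are bounded in terms of a single parameter, and a quadratic inequality finishes the proof. Neither log-concavity nor Darroch's theorem is invoked.

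**Contributions** For objectives $f$ as above, our contributions are the following:

- We prove the Poisson-Binomial ratio bound of Ordozgoiti et al. by one exchange of summation (Theorem 1).
- We deduce their rounding theorem with $3/2$ in place of $1.73$ (Theorems 2 and 3), and likewise their algorithmic guarantees (Theorems 4 and 6).
- With an additional argument, we show that the optimal constant in the rounding theorem is $4/3$ (Theorem 5).

Section 2 reviews earlier work and Sect. 3 fixes the setting. Section 4 contains the analysis, whose core is Sect. 4.3. Section 5 applies it to diversification, and Sect. 6 concludes.

## 2 Related work

*Randomized rounding* Independent rounding goes back to Raghavan and Thompson (1987). The dependent scheme of Srinivasan (2001) meets a cardinality constraint while keeping exact marginals and negative correlation, but it samples from a different distribution. The guarantee studied here, its reduction to probability ratios (Sect. 4.2) and the steps that turn it into an algorithm (Sects. 4.4 and 5) are due to Ordozgoiti et al. (2022). Theirs is the only earlier proof of the guarantee that we know of.

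*Rejective sampling* In statistics, independent sampling conditioned on the sample size is called rejective sampling. Hájek (1964) and Boistard et al. (2012) approximate its inclusion probabilities when $\sum_i z_i(1-z_i)$ is large. Ruetz and Schnass (2022, Lemma 1) give a non-asymptotic upper bound of $2z_i$ for a single coordinate.

*Poisson-Binomial probabilities* Reduction to shifted binomials is a classical method (Hoeffding 1956; Darroch 1964), recently used by Kleiner (2026) to compare non-adjacent point probabilities. Sheng et al. (2026, Lemma 5.2) compare adjacent ones by an induction that uses an upper bound on the individual parameters.

The closest precedent for our technique is the work of Dümbgen and Wellner (2020). Their Eq. (6) comes from the same exchange of summation that we use, with a different normalizing factor. They bound the resulting inner sum from below, by Jensen's inequality, to obtain an upper bound on $\mathbb{P}[Y=m+1]/\mathbb{P}[Y=m]$. We need the opposite direction, and obtain it by normalizing with $1+b(S)$, where $b(S)=\sum_{i\in S}(1-p_i)$ for a set $S$ of successes with parameters $p_i$. The quantity $b(S)$ is familiar from the sampling design of Sampford (1967).

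## 3 Problem statement

*Notation* Vectors and matrices are set in boldface. A *Poisson-Binomial* variable with parameters $p_1,\dots,p_n\in[0,1]$ is a sum of independent Bernoulli variables with these means. Empty sums are zero.

**Problem 1** Given a non-negative $n\times n$ matrix $\mathbf{W}$ with zero diagonal, a non-negative vector $\mathbf{c}$ and an integer $1\le k\le n$, minimize
$$f(\mathbf{x})=\mathbf{x}^T\mathbf{W}\mathbf{x}+\mathbf{c}^T\mathbf{x}\qquad\text{subject to }\ \mathbf{x}\in\{0,1\}^n,\quad \mathbf{1}^T\mathbf{x}=k.$$

The non-negativity of the loss vector $\mathbf{c}$ is implicit in the original formulation. It cannot be dropped: if $\mathbf{W}=0$ and $\mathbf{z}$ is integral with $\mathbf{c}^T\mathbf{z}<0$, then rounding returns $\mathbf{z}$, and $f(\mathbf{z})>1.73f(\mathbf{z})$.

## 4 Rounding and analysis

Throughout this section we fix an instance of Problem 1 and a vector $\mathbf{z}\in[0,1]^n$ with $\sum_i z_i=k$. A *rounding* of $\mathbf{z}$ is a vector $\mathbf{x}$ of independent Bernoulli variables with $\mathbb{E}[x_i]=z_i$. We write $X=\sum_i x_i$, so the rounding is feasible when $X=k$.

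*Outline of the analysis* We bound the probability of feasibility in Sect. 4.1 and express the conditional cost through two ratios in Sect. 4.2. We bound these ratios in Sect. 4.3, which uses nothing from the preceding subsections, and state the guarantees in Sect. 4.4.

### 4.1 The probability of a feasible solution

**Lemma 1** $\mathbb{P}[X=k]\ge 1/(7\sqrt{k})$.

**Proof** Theorem 1 below, with $t=1$, gives $\mathbb{P}[X=m]\le\mathbb{P}[X=m+1]$ for all $m<k$. Applied to $n-X$, it gives $\mathbb{P}[X=m]\le\mathbb{P}[X=m-1]$ for all $m>k$. Thus $k$ is a most likely value of $X$.

The variance of $X$ is at most $k$, so $\mathbb{P}[|X-k|<2\sqrt{k}]\ge 3/4$ by Chebyshev's inequality. This range contains at most $4\sqrt{k}+1\le5\sqrt{k}$ integers. Hence $\mathbb{P}[X=k]\ge 3/(20\sqrt{k})\ge 1/(7\sqrt{k})$. $\square$

### 4.2 The cost of a feasible solution

The event $\{x_i=1,\ X=k\}$ equals $\{x_i=1,\ X-x_i=k-1\}$, and $X-x_i$ is independent of $x_i$. The same reasoning applies to pairs of distinct coordinates. Since $\mathbf{W}$ has zero diagonal,
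$$
\mathbb{E}[f(\mathbf{x})\mid X=k]
=\sum_{i\ne j}\mathbf{W}_{ij}z_iz_j\,\frac{\mathbb{P}[X-x_i-x_j=k-2]}{\mathbb{P}[X=k]}
+\sum_i c_iz_i\,\frac{\mathbb{P}[X-x_i=k-1]}{\mathbb{P}[X=k]}.
\tag{1}
$$
All coefficients are non-negative, so it suffices to bound the two ratios from above.

### 4.3 Bounding the ratios by double counting

**Theorem 1** *Let $Y$ be a Poisson-Binomial variable with $\mathbb{E}[Y]\ge m+t$, where $m$ is an integer and $0\le t\le1$. Then*
$$\mathbb{P}[Y=m+1]\ \ge\ t\,\mathbb{P}[Y=m].$$

**Proof** Let $p_i$ be the parameters of $Y$ and $\mu$ its mean. For a set $S$ of indices, put
$$w(S)=\prod_{i\in S}p_i\prod_{i\notin S}(1-p_i),\qquad b(S)=\sum_{i\in S}(1-p_i),$$
and consider the sum
$$L_m=\sum_{|S|=m}w(S)\,\frac{b(S)+\mu-m}{b(S)+1}.$$
Each fraction is at least $t$, because $\mu-m\ge t$ and $t\le 1$. So $L_m\ge t\,\mathbb{P}[Y=m]$.

On the other hand, the numerator $b(S)+\mu-m$ equals $\sum_{i\notin S}p_i$, and $w(S)p_i=w(S\cup\{i\})(1-p_i)$ for $i\notin S$. Grouping the terms by $T=S\cup\{i\}$ gives
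$$L_m=\sum_{|T|=m+1}w(T)\sum_{i\in T}\frac{1-p_i}{b(T\setminus\{i\})+1}.$$
In the inner sum the numerators add up to $b(T)$, and every denominator is at least $\max\{1,b(T)\}$. Therefore
$$L_m\ \le\sum_{|T|=m+1}w(T)\min\{1,b(T)\}\ \le\ \mathbb{P}[Y=m+1].\tag{2}$$
Comparing the two bounds on $L_m$ proves the theorem. $\square$

The choice $m=c-1$, $t=1-\alpha$ gives Theorem 2 of Ordozgoiti et al. We now apply the bound once for each coordinate that is removed.

**Theorem 2** *For all indices $i$ and all $j\neq i$,*
$$\mathbb{P}[X-x_i=k-1]\le\tfrac43\,\mathbb{P}[X=k]\qquad\text{and}\qquad\mathbb{P}[X-x_i-x_j=k-2]\le\tfrac32\,\mathbb{P}[X=k].$$

**Proof** The variable $Z=X-x_i$ has mean $(k-1)+(1-z_i)$. By Theorem 1 with $t=1-z_i$,
$$\mathbb{P}[X=k]=z_i\,\mathbb{P}[Z=k-1]+(1-z_i)\,\mathbb{P}[Z=k]\ \ge\ (1-z_i+z_i^2)\,\mathbb{P}[Z=k-1].\tag{3}$$
The factor $1-z_i+z_i^2$ lies in $[3/4,1]$, which proves the first claim.

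The variable $Y=Z-x_j$ has mean at least $(k-2)+(1-\alpha)$, where $\alpha=\max\{0,z_i+z_j-1\}$. By Theorem 1 with $t=1-\alpha$,
$$\mathbb{P}[Z=k-1]=z_j\,\mathbb{P}[Y=k-2]+(1-z_j)\,\mathbb{P}[Y=k-1]\ \ge\ \bigl(1-(1-z_j)\alpha\bigr)\,\mathbb{P}[Y=k-2].\tag{4}$$
The numbers $1-z_j$ and $z_i+z_j-1$ add up to $z_i$, so $(1-z_j)\alpha\le z_i^2/4$. The product of the factors in (3) and (4) is thus at least
$$(1-z_i+z_i^2)\left(1-\tfrac14z_i^2\right)\ \ge\ 1-z_i+\tfrac34z_i^2\ =\ \tfrac23+\tfrac34\left(z_i-\tfrac23\right)^2\ \ge\ \tfrac23.\qquad\square$$

The left-hand sides in Theorem 2 equal $\mathbb{P}[X=k\mid x_i=1]$ and $\mathbb{P}[X=k\mid x_i=x_j=1]$ whenever these are defined. Hence it contains Theorem 3 of Ordozgoiti et al.

### 4.4 Approximation guarantees

Substituting Theorem 2 into Eq. (1) proves the main result.

**Theorem 3** *For every instance of Problem 1 and every $\mathbf{z}\in[0,1]^n$ with $\sum_iz_i=k$, a rounding $\mathbf{x}$ of $\mathbf{z}$ satisfies*
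$$\mathbb{E}\left[\mathbf{x}^T\mathbf{W}\mathbf{x}+\mathbf{c}^T\mathbf{x}\ \middle|\ \mathbf{1}^T\mathbf{x}=k\right]\ \le\ \tfrac32\left(\mathbf{z}^T\mathbf{W}\mathbf{z}+\mathbf{c}^T\mathbf{z}\right).$$

Repetition turns this into a high-probability guarantee. Let $T_{QF}\ge n$ bound the time needed to evaluate $f$.

**Theorem 4** *In the setting of Theorem 3, let $\epsilon>0$ and $0<\delta<1$. With probability at least $1-\delta$, one of*
$$M=\left\lceil 7\sqrt{k}\,(1+1/\epsilon)\ln(1/\delta)\right\rceil$$
*independent roundings is feasible and satisfies $f(\mathbf{x})\le\frac32(1+\epsilon)f(\mathbf{z})$. For $\epsilon\le1$ and $\delta\le1/2$, drawing them and returning the best feasible one takes time $\mathcal{O}\bigl(T_{QF}\sqrt{k}\log(1/\delta)/\epsilon\bigr)$.*

**Proof** Conditioned on feasibility, a rounding exceeds the stated cost with probability at most $1/(1+\epsilon)$, by Theorem 3 and Markov's inequality. (If $f(\mathbf{z})=0$, this probability is zero.) By Lemma 1, each rounding therefore succeeds with probability at least $\gamma=\epsilon/\bigl(7\sqrt{k}(1+\epsilon)\bigr)$. All $M$ fail with probability at most $e^{-\gamma M}\le\delta$. Each rounding is drawn and evaluated in time $\mathcal{O}(T_{QF})$. $\square$

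Theorems 3 and 4 imply Theorems 4 and 5 of Ordozgoiti et al. The following refinement is not needed for that purpose, and we prove it in the appendix.

**Theorem 5** *Theorems 2, 3 and 4 hold with $4/3$ in place of $3/2$. For every fixed $k\ge1$, with $n$ unrestricted, Theorem 3 fails for any constant smaller than $4/3$.*

## 5 Application to search result diversification

**Problem 2 (MINSUMSIM)** We are given $n$ items with relevance losses $\rho_i\ge0$, a weight $\lambda\ge0$ and an integer $1\le k\le n$. We are also given similarities $\sigma_{ij}\in[0,1]$ that form a symmetric positive semidefinite matrix with unit diagonal. Find a set $\mathcal{S}$ of $k$ items minimizing
$$\mathrm{cost}(\mathcal{S})=\lambda\sum_{i\in\mathcal{S}}\rho_i+\sum_{i,j\in\mathcal{S},\ i\ne j}\sigma_{ij}.$$

This is Problem 1 with $\mathbf{W}=(\sigma_{ij})-\mathbf{I}$ and $c_i=\lambda\rho_i$. Following Ordozgoiti et al., we let $\mathbf{z}$ minimize the convex function $f(\mathbf{z})+\mathbf{z}^T\mathbf{z}$ subject to $\mathbf{z}\in[0,1]^n$ and $\mathbf{1}^T\mathbf{z}=k$. We write $T_{QP}$ for the time this takes.

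**Theorem 6** *Let $0<\epsilon\le1$ and $0<\delta\le1/2$. For an instance of MINSUMSIM with optimal value $OPT$, one can find, with probability at least $1-\delta$ and in time $\mathcal{O}\bigl(T_{QP}+T_{QF}\sqrt{k}\log(1/\delta)/\epsilon\bigr)$, a set $\mathcal{S}$ of $k$ items with*
$$\mathrm{cost}(\mathcal{S})\le\tfrac32(1+\epsilon)(OPT+k).$$

**Proof** If $\mathbf{x}_*$ is the indicator vector of an optimal set, then
$$f(\mathbf{z})\le f(\mathbf{z})+\mathbf{z}^T\mathbf{z}\le f(\mathbf{x}_*)+\mathbf{x}_*^T\mathbf{x}_*=OPT+k.$$
Now apply Theorem 4. $\square$

By Theorem 5, the constant can be lowered to $4/3$ here as well.

## 6 Conclusions

We have derived the guarantee for independent rounding under a cardinality constraint from one double-counting inequality, and have determined its optimal constant. Our lower bound concerns the rounding of an arbitrary fractional vector. It does not rule out a better guarantee for the particular vector chosen in Sect. 5. We also leave open whether the constant $4/3$ holds for multilinear objectives of higher degree with non-negative coefficients.

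## Appendix

**Proof of Theorem 5**

*Upper bound.* It suffices to show that $Y=X-x_i-x_j$ satisfies $\mathbb{P}[X=k]\ge\frac34\,\mathbb{P}[Y=k-2]$. The proofs of Theorems 3 and 4 then apply with the new constant.

Put $u=1-z_i$, $v=1-z_j$, $s=u+v$ and $r=uv$. Then $0\le s\le2$, $0\le r\le s^2/4$ and $\mathbb{E}[Y]=k-2+s$. Writing $q_\ell=\mathbb{P}[Y=k-2+\ell]$ and conditioning on $x_i+x_j$, we get
$$\mathbb{P}[X=k]=(1-s+r)\,q_0+(s-2r)\,q_1+r\,q_2.\tag{5}$$

Define $w$, $b$ and $L_m$ for $Y$ as in the proof of Theorem 1, and let $t=\min\{1,s\}$. That proof gives $tq_0\le L_{k-2}$. Inequality (2) used no assumption on the mean, so we may apply it with both $m=k-2$ and $m=k-1$. This yields
$$t\,q_0\le\sum_{|T|=k-1}w(T)\min\{1,b(T)\},\qquad q_2\ge\sum_{|T|=k-1}w(T)\,\frac{b(T)+s-1}{b(T)+1}.\tag{6}$$

For $y\ge0$ let
$$g(y)=s-2r+r\,\frac{y+s-1}{y+1}=s-r-\frac{r(2-s)}{y+1}.$$
This function is concave and non-decreasing, and $g(0)=u(1-v)^2+v(1-u)^2+uv\ge0$. Hence $g(1)\ge0$ and $g(y)\ge g(1)\min\{1,y\}$ for all $y\ge 0$. By (6),
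$$(s-2r)\,q_1+r\,q_2\ \ge\sum_{|T|=k-1}w(T)\,g(b(T))\ \ge\ g(1)\,t\,q_0.$$
Since $g(1)=s-2r+rs/2$, Eq. (5) gives $\mathbb{P}[X=k]\ge Fq_0$, where
$$F=1-s+r+t\,(s-2r+rs/2).$$

- If $s\le1$, then $F=\frac34+\left(s-r-\frac12\right)^2+r\left(\frac{s^2}{2}-r\right)\ge\frac34$.
- If $s\ge1$, then $F=1-\frac{r(2-s)}{2}\ge1-\frac{s^2(2-s)}{8}\ge\frac34$, because $s\le2$ and $s(2-s)\le1$.

*Lower bound.* For an integer $N\ge1$, take
$$\mathbf{z}=\Bigl(\tfrac12,\ \underbrace{1,\dots,1}_{k-1},\ \underbrace{\tfrac1{2N},\dots,\tfrac1{2N}}_{N}\Bigr).$$
Conditioned on $X=k$, exactly one fractional coordinate is rounded to 1. It is chosen with probability proportional to its odds $z_\ell/(1-z_\ell)$. Thus, as $N\to\infty$,
$$\mathbb{P}[x_1=1\mid X=k]=\frac{1}{1+N/(2N-1)}\ \longrightarrow\ \frac23=\frac43\,z_1.$$
The objective $f(\mathbf{x})=x_1$ therefore excludes every constant below $4/3$. For $k\ge2$, so does the purely quadratic objective $f(\mathbf{x})=x_1x_2$. $\square$
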